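# Optimal Small-Loss Bounds for Learning with Rejection in Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cortes, DeSalvo and Mohri bound the risk of a predictor-rejector pair by its empirical risk plus the Rademacher complexities of the two hypothesis sets. For sets of VC dimensions $d_{\mathcal H}$ and $d_{\mathcal R}$, this gives an excess risk of order $\sqrt{(d_{\mathcal H}+d_{\mathcal R})/m}$. We determine the optimal excess risk against a pair that errs with probability at most $\alpha$ and rejects with probability at most $\beta$. For every fixed rejection cost, our upper and lower bounds match in $m$, $d_{\mathcal H}$, $d_{\mathcal R}$, $\alpha$, $\beta$ and the confidence level, including all logarithmic factors. The term of order $1/\sqrt m$ does not involve the predictor family and is governed by the smaller of $\alpha$ and $\beta$. It therefore vanishes against pairs that never reject, and also against pairs that never err. We also find the optimal coefficients in the original Rademacher bound.

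**Keywords:** rejection, abstention, small-loss bounds, minimax rates, VC dimension

## 1 Introduction

We study binary classification in which the learner may decline to label an instance at a fixed cost $c<\frac12$. The risk then has two sources, errors and rejections, and in applications they often have very different sizes. A diagnostic system may refer many cases to a specialist and almost never err on the others, while a high-volume filter may err regularly and almost never refer. We ask how the number of examples needed depends on these two quantities.

The optimal decision rule for this scenario is due to Chow [1970]. Herbei and Wegkamp [2006] gave risk bounds for plug-in rules and empirical risk minimization, and Bartlett and Wegkamp [2008] analyzed a convex surrogate. Cortes et al. [2024] proposed to learn a predictor $h\in\mathcal H$ jointly with a rejector $r\in\mathcal R$. The basis of their analysis is a uniform bound on the risk of $(h,r)$ in terms of the Rademacher complexities of $\mathcal H$ and $\mathcal R$. Mozannar and Sontag [2020] extended that bound to deferral to an expert, and Ni et al. [2019] and Mao et al. [2024] studied surrogate losses for the multi-class problem.

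Faster rates are known when the competing classifiers never reject. Bousquet and Zhivotovskiy [2021] showed that a learner with a rejection option can compete with a family of VC dimension $d$ at the rate $(d\log(m/d)+\log(1/\delta))/((1-2c)m)$, and Neu and Zhivotovskiy [2020] proved an online counterpart. Jiang [2026] determined the rate, with its dependence on $c$, when some classifier in the family neither rejects nor errs. Without a rejection option, the optimal dependence on the best error $L^*$ was settled by Mathiasen et al. [2026], with a leading term of order $\sqrt{L^*d/m}$. None of these results covers a competitor that has its own rejector.

In this paper, we determine the minimax excess risk against predictor-rejector pairs with error probability at most $\alpha$ and rejection probability at most $\beta$. A small-loss bound of the usual kind would have the leading term $\sqrt{(\alpha+\beta)(d_{\mathcal H}+d_{\mathcal R})/m}$. We show that the correct term is $\sqrt{\min(\alpha,\beta)\,d_{\mathcal R}/m}$, multiplied by the square root of a logarithm of the ratio between $\alpha$ and $\beta$. We also determine all lower-order terms. Our results are statistical: the learner may return a pair outside $\mathcal H\times\mathcal R$, it is not claimed to be computationally efficient, and the constants depend on $c$.

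Section 2 fixes the notation. Section 3 sharpens the uniform bound, states the matching bounds on the excess risk, and treats the case where $\alpha$ and $\beta$ are unknown. Section 4 describes the algorithm and proves its guarantee. The lower bound is proved in Appendix A.

## 2 Learning problem

Examples are drawn i.i.d. from a distribution $\mathcal D$ over $\mathcal X\times\{-1,+1\}$, and $c\in(0,\frac12)$ is fixed. Let $\mathcal H$ and $\mathcal R$ be nonempty families of functions from $\mathcal X$ to $\{-1,+1\}$. A pair $(h,r)$ predicts $h(x)$ when $r(x)=+1$ and rejects otherwise. We identify it with the ternary function $f=h\,1_{r=+1}$, whose value $0$ stands for rejection. Its error mass, rejection mass and risk are

$$\operatorname{err}(f)=\mathbb P[f(x)=-y],\qquad \operatorname{rej}(f)=\mathbb P[f(x)=0],\qquad R(f)=\operatorname{err}(f)+c\operatorname{rej}(f).$$

Equivalently, $R(f)=\mathbb E[\ell(f(x),y)]$, where

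$$\ell(a,y)=c+\tfrac12\big((1-2c)|a|-ay\big).$$

This formula extends $\ell$ to $a,y\in[-1,1]$, as a function convex in $a$ and affine in $y$. The empirical risk on a sample $S$ is denoted by $\widehat R_S$. A learner may use internal randomness, but it returns a deterministic pair.

We identify a set $Z\subseteq\mathcal X$ with the event $x\in Z$, and we make the usual measurability assumptions. The letter $C$ denotes positive constants that depend at most on $c$, and $a\lesssim b$ means $a\le Cb$. We write

$$\mathcal L(a)=\log(e+a).$$

For $a,b\ge0$, we have $\mathcal L(ab)\le\mathcal L(a)+\mathcal L(b)$ and $\mathcal L(a+b)\le\mathcal L(a)+b$. The function $x\mapsto x\mathcal L(a/x)$ is increasing, and we give it the value $0$ at $x=0$. We will often use the Chernoff bound in the following form: a binomial variable with mean at most $a$ exceeds $2a+s$ with probability at most $e^{-s}$.

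## 3 Theoretical analysis

We first determine the best coefficients in the uniform bound. We then give the optimal guarantee for an unrestricted learner.

### 3.1 Generalization bound

Let $\mathfrak R_m(\mathcal F)=\mathbb E[\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(x_i)]$ denote the Rademacher complexity of $\mathcal F$. Theorem 1 of Cortes et al. [2024] is the following inequality with $1+c$ in place of $1-c$.

**Theorem 1** *For any $\delta>0$, with probability at least $1-\delta$ over a sample $S$ of size $m$, every $(h,r)\in\mathcal H\times\mathcal R$ satisfies*

$$R(h,r)\le\widehat R_S(h,r)+\mathfrak R_m(\mathcal H)+(1-c)\,\mathfrak R_m(\mathcal R)+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

*Neither of the coefficients $1$ and $1-c$ can be lowered.*

*Proof* Let $\phi$ interpolate linearly between the values $c,0,c,1$ at the points $0,1-c,1,2-c$. Its slopes are $-c/(1-c)$, $1$ and $1$, so it is $1$-Lipschitz. The loss of $(h,r)$ equals $\phi\big(1_{h(x)\ne y}+(1-c)1_{r(x)=+1}\big)$. By the contraction lemma, the loss family has Rademacher complexity at most $\frac12\mathfrak R_m(\mathcal H)+\frac{1-c}2\mathfrak R_m(\mathcal R)$. The standard bound for losses in $[0,1]$ [Mohri et al., 2012] gives the inequality.

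For optimality, let $x$ be uniform on $[0,1]$ and let $y=-1$. Take $\mathcal H=\{+1\}$, and let $\mathcal R$ consist of the functions that equal $-1$ on a finite set only. The two complexities are $0$ and $1$, and the pair that rejects exactly the sample has $R-\widehat R_S=1-c$. Exchanging the two families gives complexities $1$ and $0$ and a gap of $1$. Letting $m\to\infty$ completes the proof. □

The theorem bounds the excess risk of empirical risk minimization over VC families by a quantity of order $\sqrt{(d_{\mathcal H}+d_{\mathcal R}+\log(1/\delta))/m}$. We next improve this order.

### 3.2 Excess risk bounds

From now on, $\mathcal H$ and $\mathcal R$ have VC dimensions at most $d_{\mathcal H}\ge1$ and $d_{\mathcal R}\ge1$. For $\delta\in(0,\frac1{16}]$ and $\alpha,\beta\in[0,1]$, let

$$s=\log(1/\delta),\qquad d=d_{\mathcal H}+d_{\mathcal R},\qquad\mu=\min(\alpha,\beta),\qquad\nu=\max(\alpha,\beta).$$

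Define $\Gamma=\Gamma_{\mathcal H}+\min(\beta,\Gamma_{\mathcal R})$, where

$$\Gamma_{\mathcal H}=\frac{d_{\mathcal H}\,\mathcal L(m\alpha/d_{\mathcal H})+s}{m},\qquad
\Gamma_{\mathcal R}=\sqrt{\frac{\mu\big(d_{\mathcal R}\,\mathcal L(\nu/\mu)+s\big)}{m}}+\frac{d_{\mathcal R}\,\mathcal L(m\nu/d_{\mathcal R})}{m}.$$

**Theorem 2** *For all $m,\delta,\alpha,\beta$, there is a learner with the following property. Let $\mathcal D$ be any distribution and let $(h,r)\in\mathcal H\times\mathcal R$ satisfy $\operatorname{err}(h,r)\le\alpha$ and $\operatorname{rej}(h,r)\le\beta$. Then, with probability at least $1-\delta$, the pair $(\widehat h,\widehat r)$ learned from $m$ examples satisfies*

$$R(\widehat h,\widehat r)\le R(h,r)+C\,\Gamma.$$

**Theorem 3** *For all $m,\delta,\alpha,\beta,d_{\mathcal H},d_{\mathcal R}$, there are families $\mathcal H$ and $\mathcal R$ of VC dimensions at most $d_{\mathcal H}$ and $d_{\mathcal R}$ with the following property. For every learner, there is a distribution with a Bayes optimal pair $(h,r)\in\mathcal H\times\mathcal R$ such that $\operatorname{err}(h,r)\le\alpha$, $\operatorname{rej}(h,r)\le\beta$ and, with probability greater than $\delta$,*

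$$R(\widehat h,\widehat r)\ge R(h,r)+C^{-1}\min(1,\Gamma).$$

The proofs are given in Section 4 and Appendix A. Together, the theorems show that the minimax excess risk has order $\min(1,\Gamma)$. Three cases illustrate the result.

*The competitor never errs.* For $\alpha=0$, the rate is at most $(d_{\mathcal H}+d_{\mathcal R}\mathcal L(m\beta/d_{\mathcal R})+s)/m$. This is a fast rate although the competitor's risk may be a constant, and no assumption is made on the labels in its rejection region. The synthetic experiment of Cortes et al. [2024], with a noisy region next to a separable one, is of this type.

*The competitor never rejects.* For $\beta=0$, the rate is $(d_{\mathcal H}\mathcal L(m\alpha/d_{\mathcal H})+s)/m$. For fixed $c$, this sharpens the bound of Bousquet and Zhivotovskiy [2021] by replacing the sample size inside the logarithm with the expected number of errors. At $\alpha=0$ it is the optimal realizable rate [Hanneke, 2016]. A learner that never rejects must instead pay $\sqrt{\alpha d_{\mathcal H}/m}$ for large $m$ [Devroye and Lugosi, 1995]. Taking $\mathcal R=\{+1\}$ thus shows that the learner must be allowed to leave $\mathcal H\times\mathcal R$.

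*The two masses are equal.* For $\alpha=\beta\ge d_{\mathcal R}/m$, the rate is $\sqrt{\alpha(d_{\mathcal R}+s)/m}+\Gamma_{\mathcal H}$. The square root contains neither $d_{\mathcal H}$ nor a logarithm of $m$ or $1/\alpha$.

### 3.3 Unknown error and rejection masses

The learner of Theorem 2 uses $\alpha$ and $\beta$. Without them, the square-root term involving $d_{\mathcal R}$ can be kept, at the main price of an additional dimension-free term.

**Corollary 4** *For all $m$ and $\delta$, there is a learner such that, for every $\mathcal D$ and every $(h,r)\in\mathcal H\times\mathcal R$, with probability at least $1-\delta$,*

$$R(\widehat h,\widehat r)-R(h,r)\lesssim\sqrt{\frac{\mu\,d_{\mathcal R}\,\mathcal L(\nu/\mu)}m}+\sqrt{\frac{\nu s}m}+\frac{d\,\mathcal L(m\nu/d)+s}m,$$

*where $\mu$ and $\nu$ are the smaller and the larger of $\operatorname{err}(h,r)$ and $\operatorname{rej}(h,r)$.*

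*Proof* We use a separate part of the sample at each of the four steps below. A failure probability of $O(e^{-s})$ suffices, since $s$ can be multiplied by a constant. Let $\tau=(d+s)/m$.

First, Lemma 5 (below) applied to $\mathcal H$ gives a binary classifier $g_0$ with $R(g_0)\lesssim\nu+\tau$. Second, let $w=\min(1,C(\widehat R(g_0)+\tau))$. For a suitable $C$, Chernoff bounds give $\min(1,R(g_0)/c)\le w\lesssim\nu+\tau$.

Third, for $j=1,\dots,d_{\mathcal R}$, define $\mu_j\in(0,w]$ by $d_{\mathcal R}\mu_j\mathcal L(w/\mu_j)=jw\mathcal L(1)$, so that $\mu_{d_{\mathcal R}}=w$. The candidates of index $j$ are the outputs of Theorem 2 for the parameters $(\mu_j,w)$ and $(w,\mu_j)$. We add $g_0$ as a candidate of index $1$.

If $R(h,r)\ge R(g_0)$, then $g_0$ has no excess risk. Otherwise $c\nu\le R(h,r)<R(g_0)$, so $\nu\le w$, and we consider the least $j$ with $\mu_j\ge\mu$. In either case some candidate $f$, of index $j$, satisfies

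$$R(f)-R(h,r)\lesssim\sqrt{\frac{w(j+s)}m}+\frac{d\mathcal L(mw/d)+s}m,\qquad jw\le w+d_{\mathcal R}\,\mu\,\mathcal L(w/\mu).$$

In either case, too, $R(f)$ exceeds $w$ by at most a constant times the first right-hand side.

Fourth, Bernstein's inequality with failure probability $e^{-s-j}$ at index $j$ gives simultaneous empirical upper bounds on the risks of all candidates. The bound for $f$ exceeds $R(f)$ by at most $C\sqrt{R(f)(j+s)/m}+C(j+s)/m$. Return the candidate with the smallest upper bound. The claim follows from $j\le d_{\mathcal R}$, $w\lesssim\nu+\tau$ and the properties of $\mathcal L$. □

For $\nu\ge s/m$, the term $\sqrt{\nu s/m}$ cannot be removed, even when $\mu=0$ (see the end of Appendix A). Thus no single learner has the fast rate against both the pairs that never err and the pairs that never reject.

## 4 Algorithm

This section proves Theorem 2. The algorithm first replaces $\mathcal H\times\mathcal R$ by a finite list whose size depends on $m\alpha$ and $m\beta$, rather than on $m$. The list need not contain a pair close to $(h,r)$, only one that is nearly as good. The algorithm then aggregates the list using a slightly perturbed rejection cost, and finally selects a confidence threshold.

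Fix $\mathcal D$ and $(h,r)$ as in the theorem, and let $V=\{r=-1\}$. We first prove the bound $C(\Gamma_{\mathcal H}+\Gamma_{\mathcal R})$. We allow ourselves eight independent samples of size $m$ and a failure probability of $O(e^{-s})$. Dividing $m$ and multiplying $s$ by constants then gives the stated form, the case $m<8$ being trivial.

### 4.1 Inner approximations

We use the following consequence of Theorem 1 of Mathiasen et al. [2026]. It also follows from the earlier bound of Asilis et al. [2025].

**Lemma 5** *Let $\mathcal C$ be a family of binary classifiers of VC dimension at most $k$, and let $s\ge1$. There is a learner that, given $n$ i.i.d. examples from any distribution, returns with probability at least $1-e^{-s}$ a binary classifier with error at most $C(L^*+(k+s)/n)$. Here $L^*$ is the infimum of the error over $\mathcal C$.*

The next lemma approximates a set from inside, while retaining almost all of its intersection with a given rare event. Running a learner on every possible labeling, as its proof does, is an idea of Hopkins et al. [2022].

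**Lemma 6** *Let $\mathcal C$ be a family of subsets of $\mathcal X$ of VC dimension at most $k$, where $k\ge1$. Let $W\subseteq\mathcal X\times\{-1,+1\}$, $w>0$, $s\ge1$ and $t\ge(k+s)/m$ be given. From two samples of size $m$, one can construct a nonempty list $\mathcal U$ of subsets of $\mathcal X$ that always satisfies*

$$\log|\mathcal U|\lesssim k\,\mathcal L(w/t)+s$$

*and has the following property. If $\mathbb P[W]\le w$ and $U\in\mathcal C$ is a fixed set with $\mathbb P[U]\le w$, then, with probability at least $1-4e^{-s}$, some $\widehat U\in\mathcal U$ satisfies*

$$\mathbb P[\widehat U\setminus U]+\mathbb P[W\cap(U\setminus\widehat U)]\lesssim t.\tag{1}$$

*Proof* We always put $\emptyset$ in the list, which settles the case $t\ge1$. Otherwise, we use $n=\lceil(k+s)/t\rceil$ examples from each sample. Add to $\mathcal X$ a dummy point $*$ that belongs to no member of $\mathcal C$, and let $\vartheta=\min(1,t/w)$.

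Transform each example $(x,y)$ of the first sample as follows. If $(x,y)\in W$, replace it by $(x,1_U(x))$. Otherwise, replace it by $(x,0)$ with probability $\vartheta$ and by $(*,0)$ with the remaining probability. Under the resulting distribution, $U$ has error at most $\vartheta\,\mathbb P[U]\le t$. Lemma 5 therefore returns a set $K\subseteq\mathcal X$ with

$$\mathbb P[W\cap(U\triangle K)]+\vartheta\,\mathbb P[K\setminus W]\lesssim t.$$

In particular, $\mathbb P[K]\lesssim w+t$.

Transform each example of the second sample into $(x,1_U(x))$ if $x\in K$, and into $(*,0)$ otherwise. This problem is realizable, so Lemma 5 returns a set $K'$ with $\mathbb P[K\cap(U\triangle K')]\lesssim t$. The set $\widehat U=K\cap K'$ satisfies (1), because

$$\widehat U\setminus U=K\cap(K'\setminus U),\qquad U\setminus\widehat U=(U\setminus K)\cup\big(K\cap(U\setminus K')\big).$$

Given the samples and the coins, this procedure depends on $U$ only through two traces: its trace on the points of the first sample in $W$, and its trace on the points of the second sample in $K$. We form $\mathcal U$ by trying all traces of $\mathcal C$ at both stages. A branch is abandoned if either stage involves more than $N=Cn(w+t)$ such points. For a large enough $C$, the Chernoff bound shows that the branch of $U$ is abandoned with additional probability at most $2e^{-s}$.

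By Sauer's lemma, each stage has at most $(eN/k)^k$ traces. Since $N/k\lesssim(1+s/k)(1+w/t)$, the bound on $\log|\mathcal U|$ follows. □

### 4.2 Candidate pairs

Let $k=5d$ and define

$$\tau=\frac{k+s}m,\qquad\Lambda=k\,\mathcal L(\alpha/\tau)+d_{\mathcal R}\,\mathcal L(\nu/\tau)+s,\qquad t=\mu+\frac\Lambda m,$$

$$\lambda=d_{\mathcal R}\,\mathcal L(\nu/t)+s,\qquad B=\sqrt{\frac{t\lambda}m}+\frac\Lambda m.$$

We have $\tau\le\Lambda/m\le t$ and $d_{\mathcal R}+s\le\lambda\le\Lambda$. Consequently $B\le2t$, and

$$B\le\sqrt{\mu\lambda/m}+2\Lambda/m\lesssim\Gamma_{\mathcal H}+\Gamma_{\mathcal R}.$$

It therefore suffices to obtain an excess risk of $CB$.

Let $t_j=2^{-j}t$ and $\lambda_j=(j+1)\lambda$, and let $J\ge0$ be the largest integer with $mt_J\ge\lambda_J$. Then $mt_J<2(J+2)\lambda$ and $2^J\le mt/\lambda$. Hence

$$mt_j\ge\lambda_j\quad(0\le j\le J),\qquad t_J\lesssim B.\tag{2}$$

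**Lemma 7** *From six samples, one can construct a binary classifier $g_0$, a list $\mathcal G$ of ternary functions with $\log|\mathcal G|\lesssim\Lambda$, and lists $\mathcal V_0,\dots,\mathcal V_J$ of subsets of $\mathcal X$ with $\log|\mathcal V_j|\lesssim\lambda_j$, such that the following holds. Let $W_0=\{y\ne g_0(x)\}$. With probability $1-O(e^{-s})$, there are $g\in\mathcal G$ and $V_j\in\mathcal V_j$ with*

$$\operatorname{err}(g)\le\operatorname{err}(h,r)+C\tau,\qquad\operatorname{rej}(g)\le\operatorname{rej}(h,r)+C\tau,\tag{3}$$

$$\mathbb P[W_0\cap(V\triangle V_j)]\lesssim t_j\quad(0\le j\le J),\qquad\mathbb P[W_0\cap(V\triangle\{g=0\})]\lesssim\tau.\tag{4}$$

*Proof* The classifier $h$ has error at most $\alpha+\beta$. Lemma 5 applied to $\mathcal H$ thus gives $g_0$ with $\mathbb P[W_0]\le w_0$, where $w_0=C(\nu+\tau)\ge\mathbb P[V]$.

Apply Lemma 6 to the rejection regions of $\mathcal R$, with the event $W_0$ and the bound $w_0$. At scale $t_j$ and confidence parameter $s+j$, which (2) permits, it gives $\mathcal V_j$ and $V_j$. At scale $\tau$ and confidence parameter $s$, it gives a list of log-cardinality $\lesssim d_{\mathcal R}\mathcal L(\nu/\tau)+s$ that contains a set $\widehat V$ with

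$$\mathbb P[\widehat V\setminus V]+\mathbb P[W_0\cap(V\setminus\widehat V)]\lesssim\tau.\tag{5}$$

These applications share two samples, and their failure probabilities sum to $O(e^{-s})$. The learner performs the remaining steps for every member of the last list, using three new samples. We need to analyze them only for $\widehat V$.

For each pair in $\mathcal H\times\mathcal R$, consider the binary classifier that follows the pair where it accepts and follows $g_0$ where it rejects. Call this family $\mathcal H'$. By Sauer's lemma, it has at most $(2en/d)^d$ traces on $n\ge d$ points. Since $10e<2^5$, its VC dimension is at most $k$. By (5), the member $h'$ associated with $(h,r)$ satisfies

$$\mathbb P[x\notin\widehat V,\ h'(x)\ne y]\le\operatorname{err}(h,r)+C\tau.\tag{6}$$

Apply Lemma 5 to $\mathcal H'$, after replacing the examples in $\widehat V$ by a dummy example that all classifiers label correctly. It returns $g_1$ such that the event $W_1=\{x\notin\widehat V,\ g_1(x)\ne y\}$ has probability $\lesssim\alpha+\tau$. The set $U=\{x\notin\widehat V:h'(x)\ne g_1(x)\}$ also has probability $\lesssim\alpha+\tau$, since one of the two classifiers errs at each of its points. As $h'$ ranges over $\mathcal H'$, these sets form a family of VC dimension at most $k$.

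Apply Lemma 6 to this family, with the event $W_1$, the bound $C(\alpha+\tau)$ and the scale $\tau$. The resulting list has log-cardinality $\lesssim k\mathcal L(\alpha/\tau)+s$. For each of its members $\widehat U$, put in $\mathcal G$ the function $g$ equal to $0$ on $\widehat V$, to $-g_1$ on $\widehat U\setminus\widehat V$, and to $g_1$ elsewhere. Then $\log|\mathcal G|\lesssim\Lambda$.

Outside $\widehat V$, an example misclassified by $g$ but not by $h'$ lies in $\widehat U\setminus U$ or in $W_1\cap(U\setminus\widehat U)$. For the member $\widehat U$ satisfying (1), inequality (6) therefore gives the first part of (3). The remaining claims about $g$ follow from (5). □

We condition on the conclusion of Lemma 7 from now on. Since $R(g)\le R(h,r)+CB$, it remains to compete with $g$. Let $\mathcal V_{J+1}$ be the list of rejection regions of the members of $\mathcal G$, and let $V_{J+1}=\{g=0\}$.

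### 4.3 Aggregation

The algorithm reads the seventh sample sequentially. It forecasts each label and takes the action that is best for the forecast under a perturbed cost $c'$. Acting on forecasts that pass a family of tests is the principle of loss outcome indistinguishability [Gopalan et al., 2023], and chaining was used in sequential prediction by Cesa-Bianchi and Lugosi [1999]. Here, the direction of the perturbation is what produces $\min(\alpha,\beta)$. Let

$$\kappa=\tfrac14\min\big(c,\tfrac12-c\big),\qquad\varepsilon=\kappa\sqrt{\frac\lambda{mt}},\qquad c'=\begin{cases}c-\varepsilon&\text{if }\alpha\le\beta,\\ c+\varepsilon&\text{if }\alpha>\beta.\end{cases}$$

Then

$$\varepsilon\le\kappa,\qquad\varepsilon t\le B,\qquad\frac s{\varepsilon m}\le\frac\lambda{\varepsilon m}\lesssim B.\tag{7}$$

The points $0$, $\pm(1-2c')$ and $\pm(1-c)$ divide $[-1,1]$ into six closed intervals, which we call states. Each state has three attributes:

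- Its sign $\sigma$ is $+1$ for the three right intervals and $-1$ for the others.
- Its noise indicator $q$ is $0$ for the two outer intervals and $1$ for the others.
- Its action $b$ is $0$ for the two middle intervals and $\sigma$ for the others.

At round $i$, after seeing $x_i$, a forecaster chooses $p_i\in[-1,1]$ and a distribution over the states containing $p_i$. We write $\mathbb E_I$ for the average under this distribution. A test is a function $\varphi(x,I)\in[-1,1]$ of an instance and a state. For a test $\varphi$, let

$$\langle\varphi\rangle=\sum_{i=1}^m\mathbb E_I[\varphi(x_i,I)]\,(y_i-p_i),\qquad N(\varphi)=\sum_{i=1}^m\mathbb E_I[1_{\varphi(x_i,I)\ne0}].$$

The following lemma is a form of defensive forecasting [Vovk et al., 2005]. It uses the randomization between neighboring forecasts of Foster [1999] and the product weights of Cesa-Bianchi et al. [2007].

**Lemma 8** *Consider finitely many tests $\varphi$, with rates $\theta_\varphi\in(0,\frac14]$ and positive weights $\pi_\varphi$ of sum at most $1$. There is a forecaster such that, on every sequence of examples, every test satisfies*

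$$\langle\varphi\rangle\le4\theta_\varphi N(\varphi)+\frac{\log(1/\pi_\varphi)}{\theta_\varphi}.$$

*Proof* Start with $w_\varphi=\pi_\varphi$. After round $i$, multiply $w_\varphi$ by $1+z_{\varphi,i}$, where $z_{\varphi,i}=\theta_\varphi\mathbb E_I[\varphi(x_i,I)](y_i-p_i)\in[-\frac12,\frac12]$. The total weight changes by $\mathbb E_I[F(I)](y_i-p_i)$, where $F(I)=\sum_\varphi w_\varphi\theta_\varphi\varphi(x_i,I)$.

If $F\le0$ at the leftmost state, choose that state and $p_i=-1$. Otherwise, if $F\ge0$ at the rightmost state, choose that state and $p_i=1$. In the remaining case, $F$ is positive at some state and nonpositive at the next. Choose their common endpoint as $p_i$, and mix the two states so that $\mathbb E_I[F(I)]=0$.

The total weight never increases, so $\sum_i\log(1+z_{\varphi,i})\le\log(1/\pi_\varphi)$. The claim follows from $\log(1+z)\ge z-z^2$ and $\sum_iz_{\varphi,i}^2\le4\theta_\varphi^2N(\varphi)$. □

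For a ternary function $f$, let $\psi_f=f-b-q\sigma(|f|-|b|)$. Since $b=\sigma|b|$, this equals $f-\sigma$ when $q=0$ and $f-\sigma|f|$ when $q=1$. Thus $|\psi_f|\le2$, and $\psi_f\ne0$ exactly when $f=-\sigma$ or $q=f=0$.

We run the forecaster with the tests below, where $1\le j\le J+1$. The rates are $\theta_j=\frac14\sqrt{\lambda_j/(mt_j)}$ for $j\le J$ and $\theta_{J+1}=\frac14$.

| Test | Indexed by | Rate | Level |
|---|---|---|---|
| $q\sigma(1_{b=0}-1_Z)$ | $Z\in\mathcal V_0$ | $\varepsilon/4$ | $0$ |
| $q\sigma(1_Z-1_{Z'})$ | $(Z,Z')\in\mathcal V_{j-1}\times\mathcal V_j$ | $\theta_j$ | $j$ |
| $q\,g_01_{Z\triangle Z'}$ | $(Z,Z')\in\mathcal V_{j-1}\times\mathcal V_j$ | $c/8$ | $j$ |
| $\psi_f/2$ | $f\in\mathcal G$ | $\kappa/4$ | $J+1$ |
| $qf$ | $f\in\mathcal G$ | $c/8$ | $J+1$ |

The tests of level $j$ share the weight $2^{-j-1}$ equally. Hence $\log(1/\pi_\varphi)\lesssim\lambda_j$ at each level $j\le J$, and $\log(1/\pi_\varphi)\lesssim\lambda_J+\Lambda\lesssim mB$ at level $J+1$.

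**Lemma 9** *Let $X_i=\mathbb E_I[\ell(b,y_i)]-\ell(g(x_i),y_i)$ and $D_i=\mathbb E_I[1_{b\ne g(x_i)}]$. With probability $1-O(e^{-s})$,*

$$\sum_{i=1}^m\Big(X_i+\frac\varepsilon2D_i\Big)\le CmB.$$

*Proof* Let $\varphi_0=q\sigma(1_{b=0}-1_{V_0})$, and let $\varphi_j=q\sigma(1_{V_{j-1}}-1_{V_j})$ for $1\le j\le J+1$. Telescoping gives $g-b=\psi_g+\sum_j\varphi_j$. Since $\ell$ is affine in its second argument,

$$\sum_iX_i=-G+\langle\psi_g/2\rangle+\frac12\sum_{j=0}^{J+1}\langle\varphi_j\rangle,\qquad G=\sum_i\mathbb E_I\big[\ell(g(x_i),p_i)-\ell(b,p_i)\big].\tag{8}$$

The event $b\ne g(x_i)$ is the disjoint union of the three events

$$\{\psi_g\ne0\},\qquad\{b=0,\ g=\sigma\},\qquad\{q=1,\ b=\sigma,\ g=0\}.$$

Let $N_0,N_1,N_2$ be their probabilities under $\mathbb E_I$, summed over the rounds. Then $D:=\sum_iD_i=N_0+N_1+N_2$.

*Noisy rounds.* Consider a test of the form $qf$ from the third or fifth row of the table, and let $M(f)$ be the number of rounds with $f(x_i)=-y_i$. When $q=1$, we have $|p_i|\le1-c$. If also $f(x_i)\ne0$, then $f(x_i)(y_i-p_i)\ge c-2\cdot1_{f(x_i)=-y_i}$. Thus $\langle qf\rangle\ge cN(qf)-2M(f)$, and Lemma 8 gives

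$$N(qf)\lesssim M(f)+\log(1/\pi_{qf}).\tag{9}$$

Take $f=g_01_{V_{j-1}\triangle V_j}$, for which $N(qf)=N(\varphi_j)$. The mean of $M(f)$ is $m\,\mathbb P[W_0\cap(V_{j-1}\triangle V_j)]$. By (2), (4), (9) and the Chernoff bound with failure probability $e^{-s-j}$,

$$N(\varphi_j)\lesssim mt_j\quad(1\le j\le J),\qquad N(\varphi_{J+1})\lesssim mB.\tag{10}$$

If $\alpha\le\beta$, then $\operatorname{err}(g)\lesssim t$ by (3), so the Chernoff bound and (9) give $N_1\le N(qg)\lesssim mt$. If $\alpha>\beta$, then $\operatorname{rej}(g)\lesssim t$, and the Chernoff bound gives $N_2\lesssim mt$.

*The term $G$.* Let $u=(1-|p_i|)/2$. Under the forecast $p_i$, the actions $\sigma$, $0$ and $-\sigma$ have losses $u$, $c$ and $1-u$. We have $u\le c'$ when $b=\sigma$, $u\ge c'$ when $b=0$, and $u\le c/2$ when $q=0$. The difference $\ell(g,p_i)-\ell(b,p_i)$ is therefore at least

- $\frac12-c-\varepsilon\ge2\kappa$ if $g=-\sigma$;
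- $c/2\ge2\kappa$ if $q=g=0$;
- $c'-c$ if $b=0$ and $g=\sigma$;
- $c-c'$ if $b=\sigma$ and $g=0$.

Hence $G\ge2\kappa N_0+(c-c')(N_2-N_1)$. The count that has a negative coefficient here is $N_1$ if $\alpha\le\beta$ and $N_2$ otherwise. We have just bounded that count by $Cmt$, so (7) gives

$$G\ge2\kappa N_0+\varepsilon(N_1+N_2)-CmB.\tag{11}$$

*The remaining terms.* Lemma 8 gives $\langle\psi_g/2\rangle\le\kappa N_0+CmB$. Together with (10), it also gives

$$\sum_{j=1}^{J+1}\langle\varphi_j\rangle\lesssim\sum_{j=1}^J\sqrt{mt_j\lambda_j}+mB=\sqrt{mt\lambda}\sum_{j=1}^J\sqrt{(j+1)2^{-j}}+mB\lesssim mB.$$

If $\varphi_0\ne0$, then either $b\ne g$ or $\varphi_j\ne0$ for some $j\ge1$. Thus $N(\varphi_0)\le D+Cmt$ by (10), and Lemma 8 with (7) gives $\langle\varphi_0\rangle\le\varepsilon D+CmB$.

Substituting these bounds and (11) into (8), we obtain

$$\sum_iX_i\le-\kappa N_0-\varepsilon(N_1+N_2)+\frac\varepsilon2D+CmB\le-\frac\varepsilon2D+CmB.\qquad\square$$

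### 4.4 Confidence-based rejection

It remains to turn the sequence of actions into one deterministic pair. We use the disagreement term of Lemma 9 to absorb the martingale fluctuations, as do van der Hoeven et al. [2023]. We then select a threshold on held-out data, as do Mathiasen et al. [2026], though again with a perturbed cost.

*Proof of Theorem 2* Let $\mathbb E_i$ denote the expectation given the examples before round $i$, and let $\xi_i=X_i+\frac\varepsilon2D_i$. Since $|X_i|\le D_i\le1$, we have $|\xi_i|\le2$ and $\xi_i^2\le4D_i$. For $\theta=\varepsilon/16$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives

$$\mathbb E_i[e^{-\theta\xi_i}]\le\exp\big(-\theta\,\mathbb E_i[\xi_i]+4\theta^2\,\mathbb E_i[D_i]\big).$$

Apply Markov's inequality to the associated supermartingale. By Lemma 9 and (7), with probability $1-O(e^{-s})$,

$$\sum_i\mathbb E_i\Big[X_i+\frac\varepsilon4D_i\Big]\le\sum_i\xi_i+\frac{16s}\varepsilon\le CmB.$$

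Let $b_i(x)$ be the mean action that the forecaster would take at round $i$ on the instance $x$, and let $\bar b=\frac1m\sum_ib_i$. By convexity, and since $|b-g|\le2\cdot1_{b\ne g}$,

$$R(\bar b)+\frac\varepsilon8\,\mathbb E|\bar b(x)-g(x)|\le R(g)+CB.$$

For $z\in[0,1]$, let $f_z=\operatorname{sgn}(\bar b)\,1_{|\bar b|>z}$. Pointwise, we have $\int_0^1\ell(f_z,y)\,dz=\ell(\bar b,y)$ and $\int_0^1|f_z-g|\,dz=|\bar b-g|$. Some $f^\circ=f_{z_0}$ therefore satisfies

$$R(f^\circ)+\frac\varepsilon8D^\circ\le R(g)+CB,\qquad\text{where }D^\circ=\mathbb P[f^\circ\ne g].\tag{12}$$

Let $\varepsilon'=c\varepsilon/32$. Let $R'$ be the risk with rejection cost $c-\varepsilon'$ if $\alpha\le\beta$, and with rejection cost $c+\varepsilon'$ otherwise. The algorithm returns the function $\widehat f$ that minimizes the empirical version of $R'$ among the $f_z$, on the eighth sample.

Let $Z=\{\widehat f\ne f^\circ\}$. For $z$ on either side of $z_0$, the sets $\{f_z\ne f^\circ\}$ are nested, and the loss difference is a fixed function restricted to that set. By Lemma 10 (Appendix B) and (7), with probability $1-O(e^{-s})$,

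$$R'(\widehat f)-R'(f^\circ)\le\varepsilon'\,\mathbb P[Z]+CB.$$

The function $\widehat f$ either accepts all of $Z$ or rejects all of $Z$. Suppose that it accepts $Z$ and $\alpha\le\beta$, or that it rejects $Z$ and $\alpha>\beta$. Passing from $R'$ to $R$ then subtracts $\varepsilon'\mathbb P[Z]$ from the difference, so $R(\widehat f)-R(f^\circ)\le CB$. In the two other cases,

$$R(\widehat f)-R(f^\circ)\le2\varepsilon'\,\mathbb P[Z]+CB,\tag{13}$$

and we bound $\mathbb P[Z]$ as follows.

- If $\alpha>\beta$ and $\widehat f$ accepts $Z$, then $\mathbb P[Z]\le\operatorname{rej}(f^\circ)\le D^\circ+Ct$.
- If $\alpha\le\beta$ and $\widehat f$ rejects $Z$, then the left side of (13) is at least $c\,\mathbb P[Z]-\operatorname{err}(f^\circ)$. Since $\operatorname{err}(f^\circ)\le D^\circ+Ct$ and $2\varepsilon'\le c/2$, we get $\mathbb P[Z]\le\frac2cD^\circ+Ct$.

In every case, $R(\widehat f)-R(f^\circ)\le\frac\varepsilon8D^\circ+CB$. With (12) and (3), this gives

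$$R(\widehat f)\le R(h,r)+CB\le R(h,r)+C(\Gamma_{\mathcal H}+\Gamma_{\mathcal R}).$$

Finally, suppose that $\beta<\Gamma_{\mathcal R}$. We then run the same algorithm with the rejector family $\{+1\}$, the bound $d_{\mathcal R}=1$ and the masses $(\min(1,\alpha+\beta),0)$. It competes with $(h,+1)$, whose risk is at most $R(h,r)+\beta$. Its excess risk over that pair is at most a constant times

$$\frac{d_{\mathcal H}\,\mathcal L(m(\alpha+\beta)/d_{\mathcal H})+s}m\le\Gamma_{\mathcal H}+\beta.$$

This proves the theorem. □

## 5 Conclusion

For every fixed rejection cost, we determined the minimax excess risk of learning a predictor and a rejector, in terms of the two VC dimensions and of the error and rejection masses of the competing pair. When these masses are known, a rate of order $1/\sqrt m$ arises only against a pair that both errs and rejects, and only the rejector's dimension enters that term. We have not determined the optimal dependence of these bounds on $c$ as $c$ approaches $0$ or $\frac12$. It also remains open whether the same rates can be reached with polynomially many calls to an empirical risk minimizer.

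## Appendix A Lower bounds

*Proof of Theorem 3* We construct six families of problems and then select the one with the largest bound. Bounds equal to zero need no construction. In each problem, any unassigned mass is placed on a point $x_0$ with label $+1$, which all pairs accept and classify correctly.

The first four constructions use sparse families and Fano's method, in the manner of Massart and Nédélec [2006]. Spread a mass $w$ uniformly over $k$ blocks of $N$ points each, and let $M=mw/k$. In each block, one special point is drawn uniformly and independently. Labels follow a law $Q_1$ at the special points and a law $Q_0$ at the others. Assume that the Bayes actions for $Q_0$ and $Q_1$ differ, and that each is better than the two other actions by at least $\gamma$.

Say that the learner solves a block if the special point is the only point of the block where it departs from the Bayes action for $Q_0$. Each unsolved block contributes at least $\gamma w/(kN)$ to the excess risk.

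Fix a block, and compare with the experiment in which its special point also has labels from $Q_0$. In that experiment the block is solved with probability at most $1/N$. The relative entropy between the two experiments is $M\,\mathrm{KL}(Q_1\|Q_0)/N$, and their total variation distance is at most $M/N$. By the data-processing inequality,

$$\mathbb P[\text{the block is solved}]\le\min\Big(\frac{M\,\mathrm{KL}(Q_1\|Q_0)/N+\log2}{\log N},\ \frac{1+M}N\Big).\tag{A1}$$

Suppose that the right side is at most $\frac12$. By Markov's inequality, at least a quarter of the blocks are then unsolved with probability at least $\frac13$. For some fixed choice of special points, the excess risk is thus at least $\gamma w/(4N)$ with probability at least $\frac13>\delta$.

In (i) and (ii), we take $k=d_{\mathcal H}$ and $\mathcal R=\{+1\}$, and the members of $\mathcal H$ equal $+1$ at exactly one point of each block. In (iii) and (iv), we take $k=d_{\mathcal R}$ and $\mathcal H=\{+1\}$, and $\mathcal R$ consists of the Bayes rejectors for all choices of special points. None of these families shatters two points of one block, so their VC dimensions are at most $k$. We describe a label law by its probability of the label $-1$.

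(i) Take $w=1$, $Q_0=1$, $Q_1=0$ and $N=\lceil2+2M\rceil$. The Bayes pair neither errs nor rejects, and $\gamma=c$. The second bound in (A1) gives an excess risk $\gtrsim\min(1,d_{\mathcal H}/m)$.

(ii) Take $w=\alpha$, $Q_0=1-c/2$ and $Q_1=0$. The Bayes pair never rejects and has error mass at most $\alpha$. Here $\gamma=c/2$ and $\mathrm{KL}(Q_1\|Q_0)=\log(2/c)$. Let $N=\lceil16+C_1M/\mathcal L(M)\rceil$. Since $\log N\gtrsim\mathcal L(M)$ uniformly in $C_1\ge1$, a large enough $C_1$ makes the first bound in (A1) at most $\frac12$. The excess risk is $\gtrsim\min\big(\alpha,\ d_{\mathcal H}\mathcal L(m\alpha/d_{\mathcal H})/m\big)$.

(iii) Take $w=\beta$, $Q_0=\frac12$ and $Q_1=0$. The Bayes pair never errs and has rejection mass at most $\beta$. Here $\gamma=\min(c,\frac12-c)$ and $\mathrm{KL}(Q_1\|Q_0)=\log2$. With $N$ as in (ii), the excess risk is $\gtrsim\min\big(\beta,\ d_{\mathcal R}\mathcal L(m\beta/d_{\mathcal R})/m\big)$.

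(iv) Take $w=\nu$ and $N=\lceil16\nu/\mu\rceil$, so that the special points have total mass at most $\mu$. For $0<\gamma\le\kappa$, let $(Q_0,Q_1)=(c+\gamma,c-\gamma)$ if $\alpha\le\beta$, and exchange the two laws otherwise. Within the blocks, the Bayes pair accepts only the special points in the first case and rejects only the special points in the second. It therefore respects both mass constraints. We have $\mathrm{KL}(Q_1\|Q_0)\lesssim\gamma^2$, $M/N\le m\mu/d_{\mathcal R}$ and $\log N\ge\mathcal L(\nu/\mu)$. Thus (A1) is at most $\frac12$ when $\gamma$ is a small constant times $\min\big(1,\sqrt{d_{\mathcal R}\mathcal L(\nu/\mu)/(m\mu)}\big)$. The excess risk is $\gtrsim\min\big(\mu,\sqrt{\mu d_{\mathcal R}\mathcal L(\nu/\mu)/m}\big)$.

The last two constructions have a single point $x_1$, of mass $w$, besides $x_0$.

(v) Give $x_1$ an unknown deterministic label, let $\mathcal H$ contain both possibilities, and let $\mathcal R=\{+1\}$. Take $w=\min\big(\frac12,\log(1/(4\delta))/(2m)\big)$. The sample misses $x_1$ with probability at least $e^{-2wm}\ge4\delta$. For one of the two labels, the learner then fails to predict it with conditional probability at least $\frac12$. With probability at least $2\delta$, the excess risk is at least $cw\gtrsim\min(1,s/m)$.

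(vi) Take $w=\mu$ and $\mathcal H=\{+1\}$, and let $\mathcal R$ allow both decisions at $x_1$. The label law at $x_1$ is $c-\gamma$ or $c+\gamma$, where $\gamma$ is a small constant times $\min(1,\sqrt{s/(mw)})$. The relative entropy $K$ between the two sample laws is then at most $s/4\le\log(1/(8\delta))$. By the Bretagnolle–Huber inequality [Tsybakov, 2009], the two error probabilities of any test sum to at least $\frac12e^{-K}\ge4\delta$. For one of the two laws, with probability at least $2\delta$, the excess risk is at least $\gamma w\gtrsim\min(\mu,\sqrt{\mu s/m})$.

It remains to check that the largest of the six bounds is $\gtrsim\min(1,\Gamma)$. We do so term by term, with each term truncated at $1$. The term $d_{\mathcal H}\mathcal L(m\alpha/d_{\mathcal H})/m$ is covered by (i) if $m\alpha\le d_{\mathcal H}$, and by (ii) otherwise. The terms $s/m$ and $\sqrt{\mu s/m}$ are covered by (v) and (vi). The remaining term is

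$$\min\Big(\beta,\ \frac{d_{\mathcal R}}m\big(\sqrt{uL_0}+L_1\big)\Big),\qquad u=\frac{m\mu}{d_{\mathcal R}},\quad L_0=\mathcal L\Big(\frac\nu\mu\Big),\quad L_1=\mathcal L\Big(\frac{m\nu}{d_{\mathcal R}}\Big).$$

If $\mu=0$, it is either zero or covered by (iii). Otherwise there are three cases.

- If $u\ge L_0$, then $L_1\le L_0+\mathcal L(u)\lesssim\sqrt{uL_0}$, and (iv) suffices.
- If $u<L_0$ and $\beta=\mu$, then the bound in (iv) equals $\beta$.
- If $u<L_0$ and $\beta=\nu$, then $\sqrt{uL_0}\le L_1$, and (iii) suffices. Indeed, $L_0\le L_1$ when $u\ge1$. When $u<1$, the monotonicity of $x\mapsto x\mathcal L(a/x)$ gives $uL_0\le L_1\le L_1^2$. □

In construction (vi), the Bayes pair never rejects under one law and never errs under the other. Taking $w=\nu$ there proves the claim made after Corollary 4.

## Appendix B Nested rejection regions

**Lemma 10** *Let $v$ be a real function on $\mathcal X$, and let $\mathcal Z$ be a nested family of sets of the form $\{a<v(x)\le a'\}$. Let $\xi(x,y)\in[-1,1]$, $\theta\in(0,1]$ and $s\ge1$. With probability at least $1-e^{-s}$, every $Z\in\mathcal Z$ satisfies*

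$$\Big|\mathbb E[\xi1_Z]-\frac1m\sum_{i=1}^m\xi(x_i,y_i)1_Z(x_i)\Big|\le\theta\,\mathbb P[Z]+\frac{Cs}{\theta m}.$$

*Proof* Let $T_w$ be the supremum of the left side over the sets with $\mathbb P[Z]\le w$. The union of these sets has probability at most $w$. After symmetrization, and given the sample, the supremum is over partial sums of a Rademacher series indexed by the sample points in that union. Doob's $L^2$ inequality gives $\mathbb E[T_w]\le4\sqrt{w/m}$.

The functions $\xi1_Z$ are bounded by $1$ and have variance at most $w$. By Talagrand's concentration inequality [Bousquet, 2002], for $s'\ge1$, with probability at least $1-e^{-s'}$,

$$T_w\lesssim\mathbb E[T_w]+\sqrt{ws'/m}+s'/m\lesssim\sqrt{ws'/m}+s'/m.$$

Apply this with $w_j=2^js/(\theta^2m)$ and $s'=s+j+1$, for all $j\ge0$. With probability at least $1-e^{-s}$, every $j$ satisfies

$$T_{w_j}\le C\sqrt{2^j(j+2)}\,\frac s{\theta m}\le\frac{\theta w_j}2+\frac{C's}{\theta m}.$$

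For a given $Z$, take the least $j$ with $\mathbb P[Z]\le w_j$. Then either $j=0$ or $w_j/2<\mathbb P[Z]$, and the claim follows. □

## References

Asilis, J., Høgsgaard, M.M., Velegkas, G.: On agnostic PAC learning in the small error regime. arXiv preprint (2025)

Bartlett, P., Wegkamp, M.: Classification with a reject option using a hinge loss. JMLR (2008)

Bousquet, O.: A Bennett concentration inequality and its application to suprema of empirical processes. Comptes Rendus Mathématique (2002)

Bousquet, O., Zhivotovskiy, N.: Fast classification rates without standard margin assumptions. Information and Inference (2021)

Cesa-Bianchi, N., Lugosi, G.: On prediction of individual sequences. Annals of Statistics (1999)

Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Machine Learning (2007)

Chow, C.K.: On optimum recognition error and reject tradeoff. IEEE Transactions on Information Theory (1970)

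Cortes, C., DeSalvo, G., Mohri, M.: Theory and algorithms for learning with rejection in binary classification. Annals of Mathematics and Artificial Intelligence (2024)

Devroye, L., Lugosi, G.: Lower bounds in pattern recognition and learning. Pattern Recognition (1995)

Foster, D.P.: A proof of calibration via Blackwell's approachability theorem. Games and Economic Behavior (1999)

Gopalan, P., Hu, L., Kim, M.P., Reingold, O., Wieder, U.: Loss minimization through the lens of outcome indistinguishability. In: ITCS (2023)

Hanneke, S.: The optimal sample complexity of PAC learning. JMLR (2016)

Herbei, R., Wegkamp, M.: Classification with reject option. Canadian Journal of Statistics (2006)

Hopkins, M., Kane, D.M., Lovett, S., Mahajan, G.: Realizable learning is all you need. In: COLT (2022)

Jiang, Y.: Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653 (2026)

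Mao, A., Mohri, M., Zhong, Y.: Predictor-rejector multi-class abstention: theoretical analysis and algorithms. In: ALT (2024)

Massart, P., Nédélec, É.: Risk bounds for statistical learning. Annals of Statistics (2006)

Mathiasen, M.E., Qian, J., Zhivotovskiy, N.: An optimal agnostic PAC algorithm. arXiv:2608.06363 (2026)

Mohri, M., Rostamizadeh, A., Talwalkar, A.: Foundations of Machine Learning. MIT Press (2012)

Mozannar, H., Sontag, D.: Consistent estimators for learning to defer to an expert. In: ICML (2020)

Neu, G., Zhivotovskiy, N.: Fast rates for online prediction with abstention. In: COLT (2020)

Ni, C., Charoenphakdee, N., Honda, J., Sugiyama, M.: On the calibration of multiclass classification with rejection. In: NeurIPS (2019)

Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)

van der Hoeven, D., Zhivotovskiy, N., Cesa-Bianchi, N.: High-probability risk bounds via sequential predictors. arXiv preprint (2023)

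Vovk, V., Takemura, A., Shafer, G.: Defensive forecasting. In: AISTATS (2005)
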